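# Tiered Reinforcement Learning with Function Approximation: From PAC Learnability to Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tiered reinforcement learning, an online policy explores with risk-tolerant users while an exploitation policy serves risk-averse users. In tabular MDPs with a gap, the exploitation regret can be constant in the number of episodes $K$ while the online regret is logarithmic. We determine when this holds under general function approximation. Our main result is a black-box reduction. Suppose that a family of MDPs is PAC learnable from every start distribution, and that its optimal $Q$-functions lie in a class of bounded star number and metric entropy. Given a lower bound $\Delta$ on the gap, the exploitation regret is then $\tilde O(1/\Delta)$ for all $K$. The online regret is $\tilde O(1/\Delta^2)\log K$, or $\tilde O(1/\Delta)\log K$ if the given learner has $\sqrt K$ regret. The remaining factors are polynomial in the horizon, the two complexity measures and the learner's sample complexity coefficient. No completeness, coverage, simulator or unique optimal policy is needed. Conversely, both complexity measures are necessary up to polynomials, and the exponents of $\Delta$ are optimal. The exploitation regret stays constant without knowledge of the gap, but in the presence of ties the two guarantees cannot then both be kept.

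## 1 Introduction

A service that learns from its users rarely has to treat them all alike. Trial participants and paid testers accept experiments, whereas other patients and customers expect the best known treatment. Huang et al. (2022) modeled this situation as *tiered reinforcement learning* (RL).

> **Framework 1 (Tiered RL).** For $k=1,\dots,K$:
> 1. From the past online trajectories, $\mathrm{Alg}^O$ chooses $\pi^O_k$ and $\mathrm{Alg}^E$ chooses $\pi^E_k$.
> 2. Each policy is run for one episode in the same unknown MDP.
> 3. Only the trajectory of $\pi_k^O$ is recorded.

For tabular MDPs with a gap, they showed that $\mathrm{Alg}^E$ can have constant regret while $\mathrm{Alg}^O$ has logarithmic regret. Their argument waits until every state on an optimal path has been visited often. The bound depends on the number of states and on the smallest positive occupancy, so it says nothing about the large state spaces of the motivating applications.

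For large state spaces, many models are known to be PAC learnable. Gap-dependent bounds are much rarer, and each has required its own analysis. Simply deploying the output of a PAC learner guarantees only about $\sqrt K$ exploitation regret. A gap does not directly help, because a policy that errs on rare states can have arbitrarily small positive suboptimality. This leads to our question:

**For which value function classes does PAC learnability already imply constant $\mathrm{Regret}(\mathrm{Alg}^E)$ together with logarithmic $\mathrm{Regret}(\mathrm{Alg}^O)$?**

**Our first contribution** (Sec. 3) is to identify two obstructions that apply to every function class: a large star number and a large metric entropy. We also show that adapting to an unknown gap can be impossible when optimal actions are tied.

**Our second contribution**, the main one (Sec. 4), is that there are no other obstructions. We turn an arbitrary PAC learner into a tiered algorithm with constant and logarithmic regret. Together with the lower bounds, this answers the question up to polynomial factors (Thm. 4.6).

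**Our third contribution** is the resulting guarantees for standard models (Cor. 4.7). The bound for $\mathrm{Alg}^O$ is also a statement about ordinary online RL. To our knowledge, it gives the first logarithmic regret bounds under linear $Q^\pi$ realizability with stochastic transitions, and under linear $Q^*/V^*$ realizability.

**Closest Related Work.** The tiered results of Huang et al. (2022) and Huang and He (2023) are tabular. In the standard protocol with linear features, Papini et al. (2021) obtain constant regret under a feature diversity condition. Zhang et al. (2024) remove that condition for linear MDPs, with a bound that is constant with high probability and logarithmic in expectation. Foster et al. (2020) show that star numbers govern logarithmic regret in contextual bandits, and they give upper bounds for block MDPs. We establish such a connection for all learnable families of MDPs, and for both tiers. Appx. A discusses further work and credits the techniques we borrow.

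## 2 Preliminary and Problem Formulation

**Episodic MDPs.** An MDP has measurable layers of states $\mathcal S_1,\dots,\mathcal S_H$, finite action sets and an unknown initial distribution. Rewards are nonnegative, may be random, and sum to at most $1$ on every trajectory. Policies may be randomized and may depend on the current episode's history. The true MDP belongs to a known family $\mathcal M$, whose members may use different subsets of a common state space. We write $\|f\|_\nu=\mathbb E_\nu|f|$.

**Gaps and Performance Measure.** Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta_{\min}$ be the infimum of the positive gaps. Optimal actions need not be unique. The suboptimality of a policy is
$$\rho(\pi)=\mathbb E[V^*(s_1)-V^\pi(s_1)]=\mathbb E_\pi\sum_{h=1}^H\Delta(s_h,a_h).$$
The two regrets are $R^O_K=\mathbb E\sum_{k\le K}\rho(\pi_k^O)$ and $R^E_K=\mathbb E\sum_{k\le K}\rho(\pi_k^E)$. The two algorithms may share randomness.

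**Function Approximation.** Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$. Each state-action pair carries a known label: a point $x\in\mathcal X$, a complemented point $\bar x$, or a number $c\in[0,1]$. We let $f(s,a)$ equal $f(x)$, $1-f(x)$ or $c$, respectively. We say that $\mathcal F$ *represents* $\mathcal M$ if the $Q^*$ of each member equals some $f\in\mathcal F$. With only the first kind of label, this is ordinary $Q^*$ realizability. The other two kinds are used in the lower bounds.

**Definition 2.1 (Complexity Measures).** A *$y$-star of size $m$* consists of $f_0,\dots,f_m\in\mathcal F$ and $x_1,\dots,x_m\in\mathcal X$ such that
$$|f_i-f_0|(x_i)>y\quad\text{and}\quad\sum_{j\ne i}|f_i-f_0|(x_j)\le y/4\qquad\text{for all }i\in[m].$$
The *star number* $\mathfrak s(\gamma)$ is the supremum of the sizes of $y$-stars with $y\ge\gamma$, taken to be at least $1$. The *entropy* is $L(\varepsilon)=1+\lceil\log_2N(\varepsilon)\rceil$, where $N(\varepsilon)$ is the size of a smallest sup-norm $\varepsilon$-net contained in $\mathcal F$.

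This is an $\ell_1$ variant of the star number of Foster et al. (2020). Every star is an eluder sequence, so $\mathfrak s$ is at most the eluder dimension (Russo and Van Roy, 2013). If $\mathcal F$ lies in a $d$-dimensional linear space, then $L(\varepsilon)=O(d\log(2/\varepsilon))$. In that case also $\mathfrak s\le d$, because the matrix $[(f_i-f_0)(x_j)]$ is strictly diagonally dominant.

**Learnability.** A *restart* of $M$ is the MDP obtained by starting $M$ at some layer $h$ from some distribution on its states in that layer.

**Condition 2.2 (Base Learner).** There are an algorithm and a nonincreasing function $C\ge1$ with the following property. Given $h$ and $\varepsilon\in(0,1]$, the algorithm plays $\lceil C(\varepsilon)/\varepsilon^2\rceil$ episodes of any unknown layer-$h$ restart of any $M\in\mathcal M$. It then outputs a policy of expected suboptimality at most $\varepsilon$ in that restart. We call the learner *low-regret* if its expected regret over these episodes is at most $C(\varepsilon)/\varepsilon$.

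Restarts appear only in the learner's guarantee. Our algorithm always begins its episodes from the true initial distribution.

## 3 Lower Bounds for Learnable Families

Each of the two complexity measures is an obstruction, even for very easy families with $H=1$ and two actions. Proofs are in Appx. B.

**Theorem 3.1 (Star Number and Entropy Are Necessary).** Fix any class $\mathcal F$ and any $\gamma\in(0,1)$.

(a) Let $2\le m\le\mathfrak s(\gamma)$. Then $\mathcal F$ represents a family with $H=1$, $\Delta_{\min}\ge\gamma/4$ and $C=O(\log m)$ such that, for $K=m^2$, every algorithm pair has $\max\{R^O_K,R^E_K\}\ge\gamma m/16$ on some member.

(b) Let $m=\mathfrak s(\gamma/4)+1<\infty$, and let $T\ge1$ be an integer with $\log_2N(\gamma)\ge(T+1)(T+\log_2(4m^2))$. Then $\mathcal F$ represents a family with $H=1$, $\Delta_{\min}\ge\gamma/(32m)$ and $C=O(\log(T+1))$ such that, for $K=2^T$, every algorithm pair has $R^E_K\ge T\gamma/(768m)$ on some member.

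The next theorem limits what any reduction can achieve, even for linear classes.

**Theorem 3.2 (Limits of Any Reduction).** There is $c>0$ such that the following holds for all large $d$ and $b\in\{1,2\}$. There is a family with $H=d+1$, represented by a class of linear dimension $d+1$, that satisfies Cond. 2.2 with $C=4$. Its base learner is low-regret if $b=1$. The family contains an MDP $M_0$ with $\Delta_{\min}=1/2$ that has the following property.

Let $\delta\in(0,1/2]$ and $K\le e^{cd}$. If an algorithm pair has $R_K^O\le1/(8\delta^b)$ on $M_0$, then each of its two regrets is at least $K\delta/24$ on some member with $\Delta_{\min}\ge\delta/12$.

Take $K=\lfloor e^{cd}\rfloor$. With $b=1$ and $1/\delta=\mathrm{poly}(d)$, no single algorithm achieves both $R^O_K\le\mathrm{poly}(d,\log K,1/\Delta_{\min})$ and $R^E_K\le\mathrm{poly}(d,1/\Delta_{\min})$. A lower bound on the gap must therefore be supplied in general. With $b=2$ and $\delta=K^{-1/3}$, PAC learnability alone cannot give an online bound better than $\Delta^{-2}$, even when $\Delta$ is known.

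## 4 Auditing with a PAC Learner and Constant Regret

We assume from now on that $\mathfrak s$ and $L$ are finite at every scale. Our algorithm keeps the exploitation policy $\pi$ fixed until the online tier produces evidence of a mistake. We call the search for such evidence an *audit*.

### 4.1 Warm-Up: Testing Rival Value Functions

Fix a deterministic policy $\pi$, a layer $h$ and a scale $\gamma$. Let $\mu_h$ be the law of $s_h$ under $\pi$, and let $\pi_f$ be greedy for $f$. A function $f$ *disputes* $\pi$ on
$$D_f=\{s\in\mathcal S_h:\ f(s,\pi_f(s))-f(s,\pi(s))>\gamma\}.$$
Put $p_f=\mu_h(D_f)$. When $p_f>0$, let $\nu_f$ draw $s$ from $\mu_h(\cdot\mid D_f)$ and then an action uniformly from $\{\pi(s),\pi_f(s)\}$. For a finite set $W$ of such rivals, define
$$\nu_W=\frac1{|W|}\sum_{f\in W}\nu_f,\qquad e(f)=\|f-Q^*\|_{\nu_f},\qquad e(W)=\frac1{|W|}\sum_{f\in W}e(f).$$

To sample from $\nu_W$, draw $f\in W$ uniformly and play $\pi$ in successive episodes until $s_h\in D_f$. Then take one of the two actions at random. We call this last episode a *probe*. Its remaining steps can be handed to the base learner, which gives the following test.

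**Lemma 4.1 (A PAC Learner Yields a Test).** Let $\eta\le1$ and $\beta\le1/2$. Let $G\subseteq\mathcal F$ be finite and contain some $g$ with $\|g-Q^*\|_\infty\le\eta/8$. There is a procedure $\mathrm{Test}(\nu,\eta,\beta)$ that uses a fixed number
$$n=O\big(\eta^{-2}(C(\eta/64)+\log(2|G|))\log(1/\beta)\big)$$
of probes from $\nu$. With probability at least $1-\beta$, it returns a set $U$ with
$$\{f\in G:\|f-Q^*\|_\nu\le\eta/8\}\subseteq U\subseteq\{f\in G:\|f-Q^*\|_\nu\le\eta\}.\tag{1}$$
If the base learner is low-regret, the gaps incurred after layer $h$ in these probes have expected sum at most $\eta n$.

Suppose that a single rival $f$ is right, and that $\pi$ loses about $\gamma$ on $D_f$. Confirming this takes about $\gamma^{-2}/p_f$ episodes, each of which costs the exploitation tier about $\gamma p_f$. The probability $p_f$ cancels, however small it is.

There may be exponentially many rivals, so they must share tests. The next lemma says that functions which pass a shared test are also accurate, on average, on their own disputed regions.

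**Lemma 4.2 (Shared Tests).** Let $(f,x)$ be a random pair, where $f\in\mathcal F$ takes finitely many values and the state-action pair $x$ has marginal law $\nu$. Suppose that $\|f-Q^*\|_\nu\le\eta$ almost surely. Then, for every $\lambda\in(0,1)$,
$$\mathbb E|f(x)-Q^*(x)|\le\lambda+16\,\mathfrak s(\lambda)\,\eta\ln(1/\lambda).$$

### 4.2 Constant Regret of $\mathrm{Alg}^E$ for Learnable Families

One difficulty remains. The audit of an optimal policy should run forever without a false alarm. If the confidence of the tests grew with time, a mistake of probability $p$ would be charged a factor growing with $1/p$, and the dependence on occupancies would return. We keep the confidence fixed and give each rival a running score instead. A rival is handicapped only by the checks that it has failed itself.

#### 4.2.1 The Algorithm and Its Properties

An audit interleaves independent *threads*, one for each layer $h$ and scale $j$.

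> **Algorithm 2 (Tiered RL by Auditing).** Input: $J\in\mathbb N\cup\{\infty\}$.
>
> For each $1\le j\le J$, spread weight $1/(j(j+1))$ evenly over a smallest $2^{-j-3}$-net of $\mathcal F$. Then repeat:
> 1. Let $\hat Q(s,a)$ be a weighted median of the values $f(s,a)$, and let $\pi$ be greedy for $\hat Q$.
> 2. **Audit.** Start a fresh thread $(h,j)$ for all $h\le H$ and $j\le J$. In each episode set $\pi^E=\pi$, and give the online episode to thread $(h,j)$ with probability $w_j=1/(Hj(j+1))$. With the remaining probability set $\pi^O=\pi$. Stop when a thread returns a triple $(s,a,\theta)$.
> 3. Halve the weight of every $f$ that violates $f(s,a)>\theta>f(s,\pi(s))$.

A thread of scale $j$ uses
$$\gamma=2^{-j},\qquad\lambda=2^{-19}\gamma,\qquad\kappa=32\,\mathfrak s(\lambda)\ln(1/\lambda),\qquad I=\lceil\log_2(\kappa/\lambda)\rceil.$$
It also uses a smallest $2^{-I-3}$-net $G$, together with
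$$\ell=L(2^{-I-3}),\qquad\beta=\frac{\gamma^2}{256(I+1)\ell},\qquad\beta'=\frac{w_j}{2^{10}|G|}.$$

> **Algorithm 3 (Thread $(h,j)$).** Set $Z_f=0$ for all $f\in G$, and play $\pi$ for $4^j$ episodes. Then, for epochs $t=0,1,\dots$:
> 1. **Screen.** Play $\pi$ for $\ell$ blocks of $2^t$ episodes. Let $W$ consist of those $f\in G$ for which $D_f$ is visited in every block. Set $i=0$.
> 2. **Search.** While $W\neq\emptyset$ and $i\le I$: compute $W'=W\cap\mathrm{Test}(\nu_W,2^{-i},\beta)$; set $i=0$ if $|W'|\le|W|/2$, and increase $i$ by one otherwise; set $W=W'$.
> 3. **Check.** If $W\ne\emptyset$, draw a *suspect* $f$ uniformly from $W$. Add $1$ to $Z_f$ if $f\in\mathrm{Test}(\nu_f,\gamma/256,\beta')$, and subtract $1$ otherwise.
> 4. **Report.** If there is a suspect and $Z_f=1$, play $\pi$ until $D_f$ has been visited $2^j$ more times. Pick $s$ uniformly among these visits. Return $(s,\pi_f(s),\theta)$, where $\theta$ is the midpoint of $f(s,\pi_f(s))$ and $f(s,\pi(s))$.

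A triple from scale $j$ is *valid* if $Q^*(s,a)\ge\theta+2^{-j-2}$ and $Q^*(s,\pi(s))\le\theta-2^{-j-2}$.

The *surcharge* of a probe that takes action $a$ at $s_h=s$ is
$$\big(Q^*(s,\pi(s))-Q^*(s,a)\big)_++\sum_{h'>h}\Delta(s_{h'},a_{h'}).$$
The online tier follows $\pi$ at all other times, so
$$R^O_K\le R^E_K+\mathbb E[\text{total surcharge in the first $K$ episodes}].\tag{2}$$

Let $\Lambda_j=\kappa^2\ell\,(C(2^{-I-6})+\ell)$, with the parameters of scale $j$. In the next theorem, $\tilde O$ hides factors polynomial in $j$ and $\log(H\kappa\ell)$.

**Theorem 4.3 (Properties of an Audit).** Let $\tau$ be the length of an audit of $\pi$, and let $p_{h,j}=\mu_h\{s:\Delta(s,\pi(s))\ge2^{1-j}\}$.

(a) There are numbers $B_j=\tilde O(H4^j\Lambda_j)$, independent of $\pi$, such that $\mathbb E\tau\le B_j/p_{h,j}$ for all $h$ and all $j\le J$.

(b) The audit returns an invalid triple with probability at most $1/16$.

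(c) One epoch of thread $(h,j)$ has expected surcharge $\tilde O(4^j\Lambda_j)$. This improves to $\tilde O(2^j\Lambda_j)$ if the base learner is low-regret.

#### 4.2.2 Main Results and Analysis

For $\Delta\in(0,1]$, put $J(\Delta)=\lceil\log_2(2/\Delta)\rceil$. With a small absolute constant $c_0$, the *parameters at scale $\Delta$* are
$$\mathfrak s=\mathfrak s(c_0\Delta),\quad\varepsilon=\frac{c_0\Delta}{\mathfrak s\log(2/\Delta)},\quad L=L(\varepsilon),\quad C=C(\varepsilon),\quad\Gamma=H^2\mathfrak s^2L(C+L).$$
Below, $\tilde O$ hides factors polylogarithmic in $H,\mathfrak s,L,C$ and $1/\Delta$. The next two theorems assume only that $\mathcal F$ represents $\mathcal M$ and that Cond. 2.2 holds.

**Theorem 4.4 (Main Theorem).** Run Alg. 2 with $J=J(\Delta)$ on any $M\in\mathcal M$ with $\Delta_{\min}\ge\Delta$. For all $K\ge1$,
$$R_K^E\le\tilde O\Big(\frac{L\Gamma}{\Delta}\Big),\qquad R_K^O\le\tilde O\Big(\frac{L\Gamma}{\Delta^2}\Big)\log(2K).$$
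If the base learner is low-regret, then $R^O_K\le\tilde O(L\Gamma/\Delta)\log(2K)$.

**Theorem 4.5 (Unknown Gap).** Run Alg. 2 with $J=\infty$. The following hold for all $K$.

(i) If $\Delta_{\min}>0$, then $R^E_K\le\tilde O(L(1/B)\,\Gamma/\Delta_{\min})$ for some $B=\tilde O(\Gamma/\Delta_{\min}^2)$. The parameters are taken at scale $\Delta_{\min}$, so the bound does not depend on $K$.

(ii) If the base learner is low-regret, both regrets are $\tilde O(L\Gamma\sqrt K)$, with parameters at scale $K^{-1/2}$.

(iii) If every state has a unique optimal action, then $R_K^O\le\tilde O(L^2\Gamma/\Delta_{\min}^2)$, with parameters at scale $K^{-1/2}$.

The bound in (iii) is polylogarithmic in $K$ whenever $\mathfrak s$, $L$ and $C$ are polylogarithmic in the scale. In that case the obstruction to adaptivity in Thm. 3.2 comes entirely from ties.

**Proof Sketch.** Every triple removes a quarter of the total weight, while valid triples spare an approximation of $Q^*$. Hence only $\tilde O(L)$ audits occur in expectation. Each costs the exploitation tier $\tilde O(\Gamma/\Delta)$, by the cancellation in Sec. 4.1. A thread probes in at most $1+\log_2K$ epochs, which bounds the surcharge. The full proofs are in Appx. C–E.

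Combining the upper and lower bounds answers our question.

**Theorem 4.6 (Characterization).** For a sequence of classes $(\mathcal F_n)$, the following are equivalent.

1. The star number and entropy of $\mathcal F_n$ at scale $\gamma$ are bounded by a polynomial in $n$ and $1/\gamma$.
2. There is a polynomial $P=P(n,H,C,1/\Delta)$ with the following property. Every family that is represented by $\mathcal F_n$, has $\Delta_{\min}\ge\Delta$, and satisfies Cond. 2.2 with a constant $C$ admits an algorithm pair with $R^E_K\le P$ and $R^O_K\le P\log(2K)$ for all $K$.

#### 4.2.3 Interpretation of Results

**Corollary 4.7 (Standard Models).** Consider any model below, under the standing assumptions of the cited paper, with $\Delta_{\min}\ge\Delta$. Then $R^E_K\le\tilde O(\mathrm{poly}(d,H)/\Delta)$ for all $K$. Simultaneously, $R_K^O$ is at most $\tilde O(\mathrm{poly}(d,H))$ times the last column.

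| Model | Cited high-probability guarantee | $R^O_K$ |
|---|---|---|
| Linear MDP | Regret $\tilde O(\sqrt{d^3H^4K})$ (Jin et al., 2020) | $\log(2K)/\Delta$ |
| Linear Bellman complete | Regret $\tilde O(\mathrm{poly}(d,H)\sqrt K)$ (Zanette et al., 2020) | $\log(2K)/\Delta$ |
| Bellman complete, with eluder dimension and entropy $d\,\mathrm{polylog}(1/\varepsilon)$ | Regret $\tilde O(\mathrm{poly}(d,H)\sqrt K)$ (Jin et al., 2021) | $\log(2K)/\Delta$ |
| Linear $Q^\pi$ for all $\pi$ | $\varepsilon$-optimal policy in $\tilde O(H^{11}d^7/\varepsilon^2)$ steps (Weisz et al., 2023) | $\log(2K)/\Delta^2$ |
| Linear $Q^*$ and $V^*$ | $\varepsilon$-optimal policy in $\tilde O(\mathrm{poly}(d,H)/\varepsilon^2)$ episodes (Du et al., 2021) | $\log(2K)/\Delta^2$ |

None of these bounds involves the number of states or an occupancy. The orders $1/\Delta$ and $\log K/\Delta$ in Thm. 4.4 are already necessary for two-armed bandits, by a two-point argument and by Lai and Robbins (1985). The order $\Delta^{-2}$ is necessary for general PAC learners by Thm. 3.2.

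There are three limitations. The reduction is not computationally efficient, and its polynomial factors exceed those of analyses tailored to linear MDPs. Thm. 4.6 concerns the worst family that a class represents, and a particular family may be easier. Finally, we prescribe $\mathrm{Alg}^O$. Some such control is needed, since Huang et al. (2022) show that an adversarial low-regret $\mathrm{Alg}^O$ forces a dependence on occupancies.

## 5 Conclusion

For a value class of polynomial star number and entropy, every PAC learnable family with a known gap admits constant exploitation regret and logarithmic online regret, with polynomial constants. No other classes have this property. Three directions remain open. **(i)** The optimal polynomial in Thm. 4.4 is unknown. **(ii)** For linear classes, the reduction might be made to preserve computational efficiency. **(iii)** It may extend to tiers with different dynamics.

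## References

- Angluin (1988). Queries and concept learning. *Machine Learning*.
- Avner, Mannor and Shamir (2012). Decoupling exploration and exploitation in multi-armed bandits. *ICML*.
- Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021). A theory of universal learning. *STOC*.
- Dong, Peng, Wang and Zhou (2020). $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. arXiv:1909.02506.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. arXiv:2103.10897.
- Foster, Rakhlin, Simchi-Levi and Xu (2020). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
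- Hanneke and Yang (2015). Minimax analysis of active learning. *JMLR*.
- He, Zhou and Gu (2021). Logarithmic regret for reinforcement learning with linear function approximation. arXiv:2011.11566.
- Huang and He (2023). Robust knowledge transfer in tiered reinforcement learning. arXiv:2302.05534.
- Huang, Zhao, Qin, Chen, Jiang and Liu (2022). Tiered reinforcement learning: Pessimism in the face of uncertainty and constant regret. arXiv:2205.12418.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Liu and Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Ke, Zhang and Wang (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
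- Littlestone and Warmuth (1994). The weighted majority algorithm. *Information and Computation*.
- Papini, Tirinzoni, Pacchiano, Restelli, Lazaric and Pirotta (2021). Reinforcement learning in linear MDPs: Constant regret and representation selection. arXiv:2110.14798.
- Rouyer and Seldin (2020). Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Simchowitz and Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Velegkas, Yang and Karbasi (2022). Reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491.
- Wang, Wang and Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
- Weisz, György and Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
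- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
- Zanette, Lazaric, Kochenderfer and Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- Zhang, Fan, He and Gu (2024). Achieving constant regret in linear Markov decision processes. arXiv:2404.10745.
- Zhang, Zheng and Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

## Appendix A: Detailed Related Work

**Gap-dependent and decoupled learning.** Decoupled bandits were studied by Avner et al. (2012) and Rouyer and Seldin (2020). Logarithmic regret is known for tabular MDPs (Simchowitz and Jamieson, 2019) and for linear and linear mixture MDPs (He et al., 2021; Zhang et al., 2026). Velegkas et al. (2022) treat bounded eluder dimension under closure or model realizability assumptions. All of these MDP results analyze specific optimistic algorithms.

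**From PAC to regret.** Dong et al. (2020) obtain $\sqrt K$ regret under low Bellman rank by redesigning a particular PAC algorithm. Ke et al. (2026) prove regret and uniform-PAC bounds under linear $Q^\pi$ realizability with deterministic transitions. Some learnability assumption is indispensable for us: a linear $Q^*$ and a constant gap alone can require exponentially many episodes (Wang et al., 2021).

**Borrowed techniques.** The outer loop is weighted majority (Littlestone and Warmuth, 1994), with audits acting as equivalence queries (Angluin, 1988). The test statistic follows Yatracos (1985). The star number is due to Hanneke and Yang (2015). Lemma 4.2 is an $\ell_1$ relative of the disagreement and decoupling bounds of Foster et al. (2020, 2021). Thm. 3.1(a) adapts the star construction of Foster et al. (2020) to two tiers. The rapidly decaying masses along a tree in Thm. 3.1(b) follow Bousquet et al. (2021). Thm. 3.2 adds a revealing action to a variant of the leaking graph of Wang et al. (2021).

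## Appendix B: Lower Bounds

### B.1 Proof of Theorem 3.1(a)

**Step 1: Construction.** Take a $y$-star of size $m$ with $y\ge\gamma$. By complementing labels, assume $f_i(x_i)>f_0(x_i)+y$ for all $i$. Let $U$ be the set of $j$ with $\sum_{i\ne j}|f_i-f_0|(x_j)\le y/2$. By Markov's inequality, $u=|U|\ge m/2$.

The state $j$ is uniform on $U$. Action $0$ pays $f_0(x_j)+y/2$. In the instance $M_i$, for $i\in U\cup\{0\}$, action $1$ pays a Bernoulli reward of mean $f_i(x_j)$. Action $1$ is optimal only at state $i$ of $M_i$, and all gaps are at least $y/4$.

For the base learner, explore uniformly. Then choose among the $u+1$ optimal policies by importance-weighted empirical value. After $n$ episodes the expected error is $O(\sqrt{\log m/n})$ under any start distribution, so $C=O(\log m)$.

**Step 2: Regret.** Let $n_j$ be the expected number of online plays of action $1$ at state $j$ under $M_0$. If $\sum_jn_j>u/4$, then $R^O_K(M_0)>yu/8\ge\gamma m/16$.

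Suppose otherwise. By coupling the rewards, the total variation distance between the runs on $M_0$ and $M_i$ satisfies $v_i\le\sum_jn_j|f_i-f_0|(x_j)$. Therefore $\sum_{i\in U}v_i\le2\sum_jn_j\le u/2$.

Let $a_{k,i}$ be the probability that $\pi_k^E$ plays action $1$ at state $i$. Then
$$R^E_K(M_0)+\sum_{i\in U}R^E_K(M_i)\ge\frac y{2u}\sum_{k,i}\big(\mathbb E_0a_{k,i}+\mathbb E_i[1-a_{k,i}]\big)\ge\frac{yK}{2u}\sum_i(1-v_i)\ge\frac{yK}4.$$
There are at most $2m$ instances and $K=m^2$, so one of them has $R_K^E\ge\gamma m/8$. ∎

### B.2 Proof of Theorem 3.1(b)

Put $\alpha=1/(4m^2)$ and $\eta=\gamma/(16m)$.

**Step 1: Splitting a packing.** Let $W\subseteq\mathcal F$ be finite, with $|W|>2m$ and pairwise sup-distances greater than $\gamma$. Let $l(x)$ and $u(x)$ be the $\lceil\alpha|W|\rceil$-th smallest and largest of the values $f(x)$, $f\in W$. We claim that $u(x)-l(x)\ge\eta$ for some $x$.

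Suppose not. All but at most one $f\in W$ have a point $x(f)$ at which $|f-l|>\gamma/2$. Define $x(f)$ arbitrarily for the exception. Draw $f_0,\dots,f_m$ independently and uniformly from $W$, and put $x_i=x(f_i)$ for $i\ge1$.

Some $f_i$ with $i\ge1$ is exceptional with probability at most $m/|W|<1/2$. For each of the $m^2$ pairs with $i\ge1$ and $j\ne i$, the value $f_j(x_i)$ lies outside $[l(x_i),u(x_i)]$ with probability less than $2\alpha$. Hence some outcome avoids all these events. In that outcome,
$$|f_i-f_0|(x_i)>\gamma/2-\eta\ge\gamma/4,\qquad\sum_{j\neq i}|f_i-f_0|(x_j)\le m\eta=\gamma/16.$$
This is a $\gamma/4$-star of size $m>\mathfrak s(\gamma/4)$, a contradiction.

**Step 2: Construction.** A maximal $\gamma$-separated set is a $\gamma$-net. So there is a finite packing of size at least $(2^T/\alpha)^{T+1}$. Place it at the root of a binary tree of depth $T$.

At a node $v$, apply Step 1 to obtain a point $x_v$, and let $\theta_v$ be the midpoint of $l(x_v)$ and $u(x_v)$. Send the functions with $f(x_v)\le l(x_v)$ to child $0$ and those with $f(x_v)\ge u(x_v)$ to child $1$. In each child, sort the values $f(x_v)$ into $2^T$ bins of width $2^{-T}$, and keep only the fullest bin. Each level keeps at least a fraction $\alpha2^{-T}$, so every node has more than $2m$ functions.

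For each leaf $\sigma\in\{0,1\}^T$, pick a function $f_\sigma$ in it. In $M_\sigma$, the state is the node $\sigma_{<i}$ with probability $2^{-i}$, for $i\in[T]$. The remaining mass is on a dummy state. At a node $v$, action $0$ pays $\theta_v$ and action $1$ pays a Bernoulli reward of mean $f_\sigma(x_v)$. The optimal action at $\sigma_{<i}$ is $\sigma_i$, with gap at least $\eta/2$.

Extend each optimal policy by playing $0$ off its own path. On the states of $M_\sigma$, the policy of $\sigma'$ depends only on the first index at which $\sigma'$ differs from $\sigma$. There are thus at most $T+1$ distinct policies on these states, and the learner of B.1 has $C=O(\log(T+1))$.

**Step 3: Regret.** Let $\sigma$ and $\sigma'$ differ only in bit $i$. States at level $i$ or deeper have total mass below $2^{1-i}$. At shallower states, the two reward means differ by at most $2^{-T}$. So one episode can be coupled with failure probability at most $3\cdot2^{-i}$.

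For $k\le\lceil2^i/6\rceil$, the two laws of $\pi_k^E$ are therefore within total variation $1/2$. Averaged over $\sigma$, this policy errs at $\sigma_{<i}$ with probability at least $1/4$. The average regret is at least
$$\sum_{i=1}^T\frac{2^i}6\cdot2^{-i}\cdot\frac14\cdot\frac\eta2=\frac{T\gamma}{768m}.\qquad∎$$

### B.3 Proof of Theorem 3.2

**Step 1: Construction.** Random sign vectors give unit vectors $v_0,\dots,v_m\in\mathbb R^{d-1}$ with $m=e^{\Omega(d)}$ and $|\langle v_i,v_j\rangle|\le1/7$ for $i\ne j$. Put $u_i=(\sqrt{5/12},\sqrt{7/12}\,v_i)$ and $z_{ij}=\langle u_i,u_j\rangle$. Then $z_{ii}=1$, and $z_{ij}\in[1/3,1/2]$ for $i\ne j$.

Fix $a^*\in[m]$ and $\delta\in(0,1/2]$. The MDP $M_{a^*,\delta}$ has states $(h,i)$ with $h\le d$ and $i\ne a^*$, together with absorbing terminal states of zero reward. It starts at $(1,0)$. The actions at $(h,i)$ are as follows.

- An action $j\in[m]\setminus\{i\}$ *succeeds* with probability $z_{ij}$. If it succeeds, $h<d$ and $j\ne a^*$, it leads to $(h+1,j)$ with reward $0$. Otherwise it terminates with reward $1/2$, plus a bonus $\delta z_{ja^*}$ if it succeeded.
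- The action *ask* terminates with reward $0$. With probability $\delta^b$, the terminal state displays $a^*$.

The MDP $M_0$ is the same, but has no special action, bonus or display. Its only positive gap is $1/2$, for asking.

Backward induction in $M_{a^*,\delta}$ gives
$$Q^*((h,i),j)=\tfrac12+\delta z_{ij}z_{ja^*},\qquad V^*(h,i)=\tfrac12+\delta z_{ia^*}.$$
Indeed, $z_{ia^*}\ge1/3$, while $z_{ij}z_{ja^*}\le1/4$ for $j\ne a^*$. This also shows that $\Delta_{\min}\ge\delta/12$. The functions $x\mapsto\frac12+\langle x,w\rangle$ on the unit ball, with $\|w\|_2\le1/2$, represent the family. The label of $((h,i),j)$ is $z_{ij}u_j$, and all other pairs have the constant label $0$.

**Step 2: Base learner.** Ask for $n$ episodes. Afterwards play $a^*$ if it was displayed, and any policy that never asks otherwise. If the restart has mass $q$ on nonterminal states, the expected suboptimality is at most $q\delta e^{-nq\delta^b}$.

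For $b=2$ this is at most $n^{-1/2}$, so $n=\lceil\varepsilon^{-2}\rceil$ suffices. For $b=1$ it is at most $1/(en)$. Taking $n=\lceil1/\varepsilon\rceil$, the regret over $\lceil4/\varepsilon^2\rceil$ episodes is at most $(2+5/e)/\varepsilon\le4/\varepsilon$.

**Step 3: Regret.** Draw $a^*$ uniformly, and couple the runs on $M_0$ and $M_{a^*,\delta}$. They agree until the online tier plays $a^*$, reaches a nonterminal state in layer $d$, or sees a display. The expected number of asks on $M_0$ is $2R^O_K(M_0)$. For small enough $c$, the coupling therefore fails with probability at most
$$Kd/m+K2^{1-d}+2\delta^bR_K^O(M_0)\le3/8.$$
So in each episode, each tier's first action equals $a^*$ with probability at most $1/m+3/8\le1/2$. Every other first action has gap at least $\delta/12$. ∎

## Appendix C: Analysis of the Tests

### C.1 Proof of Lemma 4.1

Put $u=\eta/8$. One *repetition* has two stages.

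First, use probes to run the base learner with accuracy $u/8$ from layer $h+1$. (If $h=H$, there is nothing to learn.) Its start states are i.i.d., so it faces a restart. Its output $\hat\pi$ satisfies $Q^{\hat\pi}\le Q^*$ pointwise. Hence its suboptimality in this restart equals $\|Q^*-Q^{\hat\pi}\|_\nu$. By Markov's inequality, this is at most $u$ with probability at least $7/8$.

Second, make $m=\lceil2u^{-2}\ln(16|G|^2)\rceil$ probes that continue with $\hat\pi$. Record the pairs $x_i\sim\nu$ and the returns $Y_i\in[0,1]$ from layer $h$ onward. Accept $f\in G$ if
$$S(f):=\max_{f'\in G}\Big|\frac1m\sum_{i}(f(x_i)-Y_i)\operatorname{sign}(f-f')(x_i)\Big|\le3u.$$
By Hoeffding's inequality, all $|G|^2$ averages are within $u$ of their means with probability at least $7/8$.

Call the repetition *successful* if both events hold. In that case $S(f)\le\|f-Q^*\|_\nu+2u$. Taking $f'=g$ also gives
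$$S(f)\ge\|f-g\|_\nu-\|g-Q^{\hat\pi}\|_\nu-u\ge\|f-Q^*\|_\nu-4u.$$
So the accepted set satisfies (1).

Run $\lceil8\ln(1/\beta)\rceil$ independent repetitions, and return the functions accepted by a strict majority. By Hoeffding's inequality, a strict majority of the repetitions is successful with probability at least $1-\beta$. Two strict majorities intersect, so (1) follows.

With a low-regret learner, both stages incur expected regret after layer $h$ of at most $u/8$ per probe on average. ∎

### C.2 Proof of Lemma 4.2

Write $\mathfrak s=\mathfrak s(\lambda)$. Fix $y\ge\lambda$, and let $p=\Pr(|f(x)-Q^*(x)|>y)$. Suppose that $p>16\mathfrak s\eta/y$.

Draw $2\mathfrak s$ independent pairs $(f_i,x_i)$ conditioned on this event. The law of $x_j$ is at most $\nu/p$, so $\mathbb E|f_i-Q^*|(x_j)\le\eta/p$ for $j\ne i$. By Markov's inequality,
$$\Pr\Big(\sum_{j\ne i}|f_i-Q^*|(x_j)>y/4\Big)\le\frac{8\mathfrak s\eta}{py}<\frac12.$$
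In some outcome, more than $\mathfrak s$ indices $i$ therefore have this sum at most $y/4$. Their labels are not constants, and complementing a label preserves absolute differences. They thus form a $y$-star centered at the function that represents $Q^*$, a contradiction.

Hence $p\le16\mathfrak s\eta/y$. Integrating over $y\in[\lambda,1]$ proves the lemma. ∎

## Appendix D: Analysis of an Audit

We prove Thm. 4.3. Threads share no data, so we may generate each thread's entire run separately and then interleave the runs. Fix a thread, and fix $g\in G$ with $\|g-Q^*\|_\infty\le2^{-I-3}$. Every call to Test has $\eta\ge2^{-I}$, so Lemma 4.1 applies. A call is *correct* if (1) holds.

**Step 1: The search.** The set $W$ is empty after at most $\ell$ halvings. A search therefore makes at most $(I+1)\ell$ calls, and all are correct except with probability at most $\gamma^2/256$. Correct calls never remove $g$.

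Suppose that a correct call with index $i$ leaves $|W'|>|W|/2$. Then $\nu_{W'}\le2\nu_W$, so $\|f-Q^*\|_{\nu_{W'}}\le2^{1-i}$ for all $f\in W'$. Apply Lemma 4.2 with $f$ uniform on $W'$ and $x\sim\nu_f$. It gives $e(W')\le\lambda+\kappa2^{-i}$. Since $\kappa2^{-I}\le\lambda\le2\kappa2^{-I}$, the following hold as long as the earlier calls of the search are correct:
$$e(W)\le4\kappa2^{-i}\ \text{ at a call with index }i,\qquad e(W)\le2\lambda\ \text{ when a suspect is drawn}.\tag{3}$$
For $i=0$ the first bound is trivial.

We have $2^I=O(\kappa/\gamma)$ and $\log(1/\beta')=\tilde O(\ell)$. So the number of probes and report visits in an epoch is at most a deterministic number $P=\tilde O(4^j\Lambda_j)$. We take $P\ge\max\{\ell,4^j\}$.

**Step 2: Length of an epoch.** A function survives the screening in epoch $t$ with probability at most $(2^tp_f)^\ell$. For the screened set $W$, with an empty maximum read as zero,
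$$\mathbb E\max_{f\in W}\frac1{p_f}\le2^{t+1}+\sum_{f:\,0<p_f<2^{-t-1}}\frac{(2^tp_f)^\ell}{p_f}\le2^{t+1}+2^t|G|2^{1-\ell}\le3\cdot2^t.$$
Given that epoch $t$ is reached, its expected length is thus at most $\ell2^t+3P2^t\le4P2^t$.

**Step 3: Proof of (a).** Let $p=p_{h,j}>0$. Every state in layer $h$ at which $\pi$ has gap at least $2\gamma$ lies in $D_g$, so $p_g\ge p$. Let $t_0$ be the least integer with $2^{t_0}\ge\ln(256\ell)/p$. In any epoch $t\ge t_0$, the function $g$ fails the screening with probability at most $\ell e^{-2^tp}\le1/256$.

Call $f$ *good* if $e(f)\le256\lambda=2^{-11}\gamma$. If $g$ survives the screening and the search is correct, a suspect is drawn. By (3) and Markov's inequality, it is good except with probability $1/128$. Hence each epoch $t\ge t_0$ produces a good suspect with conditional probability at least $63/64$.

A good suspect fails its check with conditional probability at most $\beta'\le2^{-10}$. If the first $n$ checks of good suspects lead to no report, then all their scores are at most $0$. At least $n/2$ of these checks must then have failed. This has probability at most $2^n2^{-5n}=16^{-n}$.

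If the thread reaches epoch $t_0+k$, then either at least $k/2$ of the preceding $k$ epochs produced no good suspect, or at least $\lceil k/2\rceil$ good suspects were checked. The probability of this is at most
$$2^k64^{-k/2}+16^{-k/2}=2\cdot4^{-k}.$$
By Step 2, the expected number of the thread's own episodes is at most
$$4^j+4P\Big(2^{t_0}+\sum_{k\ge0}2\cdot4^{-k}2^{t_0+k}\Big)\le\frac{41P\ln(256\ell)}p.$$
The thread is scheduled independently with probability $w_j$ in each episode. So (a) holds with $B_j=41P\ln(256\ell)/w_j$.

**Step 4: Proof of (b).** Call $f$ *bad* if $e(f)>\gamma/256$. A bad function passes each check with conditional probability at most $\beta'$. Thus $((1-\beta')/\beta')^{Z_f}$ is a nonnegative supermartingale, and $Z_f$ ever reaches $1$ with probability at most $2\beta'$. Summing over functions and threads, some bad function reaches score $1$ with probability at most $2^{-9}$.

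Condition on everything in the audit except the values of the states drawn for the report. These values do not affect which thread finishes first. The returned state therefore has law $\mu_h(\cdot\mid D_f)$. If $f$ is not bad, the probability that it errs by more than $\gamma/4$ at $\pi(s)$ or $\pi_f(s)$ is at most $2e(f)/(\gamma/4)\le1/32$. Otherwise the triple is valid, because $s\in D_f$. Finally, $2^{-9}+1/32\le1/16$.

**Step 5: Proof of (c).** Given the pair $(s,a)$, a probe has expected surcharge at most $\max\{Q^*(s,\pi(s)),Q^*(s,a)\}\le1$. This gives the first bound, namely $P$.

For the second, note that $f(s,\pi_f(s))\ge f(s,\pi(s))$. Hence
$$\big(Q^*(s,\pi(s))-Q^*(s,\pi_f(s))\big)_+\le|f-Q^*|(s,\pi(s))+|f-Q^*|(s,\pi_f(s)).$$
With a low-regret learner, a call on $\nu_W$ with accuracy $\eta$ and $n$ probes therefore has expected surcharge at most $(e(W)+\eta)n$.

When (3) holds, a search call with index $i$ costs $\tilde O(\kappa2^i(C(2^{-I-6})+\ell))$. The at most $(I+1)\ell$ calls then cost $\tilde O(2^j\Lambda_j)$ in total. Averaged over the suspect, the check costs $O(\gamma P)$. Calls that follow an incorrect search call add at most $\gamma^2P$ in expectation. ∎

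## Appendix E: Proofs of the Main Results

### E.1 Proofs of Theorems 4.4 and 4.5

**Step 1: Number of audits.** Let $A$ be the number of audits started in the first $K$ episodes. Fix a finite $j^*\le J$. Call an audit *harmful* if, by episode $K$, it returns a triple that is invalid or comes from a scale $j>j^*$. We claim that if each audit is harmful with conditional probability at most $1/8$, then
$$\mathbb EA=O\big(L(2^{-j^*-3})+\log(j^*+1)\big).\tag{4}$$

Consider any returned triple. If $\hat Q(s,a)\le\theta$, at least half of the weight has $f(s,a)\le\theta$. Otherwise $\hat Q(s,\pi(s))\ge\hat Q(s,a)>\theta$, and at least half of the weight has $f(s,\pi(s))>\theta$. Either way, the total weight is multiplied by at most $3/4$.

The $j^*$-th net contains a function within $2^{-j^*-3}$ of $Q^*$. Let $\omega$ be its initial weight. Only harmful audits halve its weight. If there are $F$ of them, then $(3/4)^{A-1}\ge\omega2^{-F}$. Since $\mathbb EF\le\mathbb EA/8$ and $\log_2(4/3)>0.41$, we obtain $\mathbb EA\le4\log_2(1/\omega)+2$. This proves (4).

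**Step 2: Regret decomposition.** Fix $\Delta$ with $J(\Delta)\le J$. Every $x\in[\Delta,1]$ satisfies $x\le\sum_{j\le J(\Delta)}2^{2-j}\,\mathbb I[x\ge2^{1-j}]$. Therefore
$$\rho(\pi)\le\sum_h\sum_{j\le J(\Delta)}2^{2-j}p_{h,j}+H\Delta\,\mathbb I[\Delta_{\min}<\Delta].$$
For $j\le J(\Delta)$ we have $\Lambda_j=\tilde O(\Gamma/H^2)$, with parameters at scale $\Delta$. Apply Thm. 4.3(a) to each audit, conditionally on its start. This gives
$$R^E_K\le\mathbb EA\cdot\tilde O(\Gamma/\Delta)+HK\Delta\,\mathbb I[\Delta_{\min}<\Delta].\tag{5}$$

Within $K$ episodes, a thread can probe only in epochs $t\le\log_2K$. Suppose that only scales $j\le J(\Delta)$ probe by episode $K$. Then (2) and Thm. 4.3(c) give
$$R^O_K\le R^E_K+\mathbb EA\cdot\tilde O(\Gamma/\Delta^b)\log(2K),\tag{6}$$
where $b=1$ for a low-regret learner and $b=2$ otherwise.

**Step 3: Theorem 4.4 and Theorem 4.5(ii).** For Thm. 4.4, take $j^*=J=J(\Delta)$. By Thm. 4.3(b) and (4), $\mathbb EA=\tilde O(L)$. Now apply (5) and (6).

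For Thm. 4.5(ii), take $\Delta=K^{-1/2}$. Threads with $j>J(\Delta)$ have $4^j>K$, so they neither probe nor report by episode $K$. The same argument applies, and the last term of (5) is at most $H\sqrt K$.

**Step 4: Theorem 4.5(i).** Put $j_0=J(\Delta_{\min})$. Then $p_{h,j_0}$ is exactly the probability that $\pi$ acts suboptimally at layer $h$. Let $X$ count the episodes of an audit in which the scheduled thread sees, at its own layer, a state where $\pi$ is suboptimal. Every thread follows $\pi$ until it reaches its own layer, so
$$\mathbb EX\le\max_hp_{h,j_0}\cdot\mathbb E\tau\le B_{j_0}.\tag{7}$$
If this maximum is zero, then $X=0$ almost surely.

The state in a valid triple is one at which $\pi$ is suboptimal. A thread of scale $j$ picks its state uniformly from $2^j$ visits, and at most $X$ of these are of that kind. So a valid triple comes from a scale above $j^*$ with probability at most $2^{-j^*}B_{j_0}$.

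Take $j^*=\lceil\log_2(16B_{j_0})\rceil$. Each audit is then harmful with probability at most $1/16+1/16$. Combining (4) with (5) at $\Delta=\Delta_{\min}$ proves the claim, with $B=2^{j^*+3}$.

**Step 5: Theorem 4.5(iii).** The claim is trivial if $\Delta_{\min}<K^{-1/2}$, so assume otherwise. Take all parameters at scale $K^{-1/2}$. As in Step 3, $\mathbb EA=\tilde O(L)$, and only $\tilde O(H)$ threads probe. By (5) at $\Delta=\Delta_{\min}$, we have $R_K^E=\tilde O(L\Gamma/\Delta_{\min})$. Each probe has expected surcharge at most $1$, so it remains to count the probes of one audit up to episode $K$.

First consider search calls with $e(W)\le\Delta_{\min}/4$. If $s\in D_f$ and $\pi(s)$ is the unique optimal action, then the errors of $f$ at $\pi(s)$ and $\pi_f(s)$ sum to at least $\Delta_{\min}$. Each probe begun by such a call therefore lands, with probability at least $1/2$, on a state where $\pi$ is suboptimal. At most one probe per thread is left unfinished. By (7), these calls make at most $2B_{j_0}+\tilde O(H)=\tilde O(\Gamma/\Delta_{\min}^2)$ probes in expectation.

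By (3), every other search call either has $2^i<16\kappa/\Delta_{\min}$ or follows an incorrect call. These calls make $\tilde O(\Lambda_j/\Delta_{\min}^2)+\gamma^2P$ probes per epoch in expectation. Summed over threads and epochs, this is again $\tilde O(\Gamma/\Delta_{\min}^2)$.

Finally, a check uses at most $\tilde O(L)$ times as many probes as the completed search call with index $I$ that precedes it. Multiplying by $\mathbb EA$ and using (2) gives $R^O_K=\tilde O(L^2\Gamma/\Delta_{\min}^2)$. ∎

### E.2 Proof of Theorem 4.6

Statement 1 implies statement 2 by Thm. 4.4.

Conversely, assume statement 2, with $P$ increasing in each argument. For every $2\le m\le\mathfrak s(\gamma)$, Thm. 3.1(a) gives
$$\gamma m/16\le P(n,1,O(\log m),4/\gamma)\log(2m^2).$$
The right side is polylogarithmic in $m$, so $\mathfrak s(\gamma)\le\mathrm{poly}(n,1/\gamma)$.

Now put $m=\mathfrak s(\gamma/4)+1$. Every $T$ admissible in Thm. 3.1(b) satisfies
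$$T\gamma/(768m)\le P(n,1,O(\log(T+1)),32m/\gamma).$$
So the least inadmissible $T$ is at most $\mathrm{poly}(n,1/\gamma)$. For that $T$ we have $\log_2N(\gamma)<(T+1)(T+\log_2(4m^2))$, which is also polynomial. ∎

### E.3 Proof of Corollary 4.7

To realize a restart at layer $h$, delete the earlier layers and prepend one dummy state. All of its actions pay zero and lead to the start distribution. Give this state a fixed unit feature, or use the constant functions in the general case. The resulting MDP belongs to the same model, so the cited guarantee applies.

A failure probability polynomially small in $\varepsilon$ and the problem parameters turns each guarantee into one in expectation. For the regret guarantees, output a uniformly chosen policy among those played. This verifies Cond. 2.2 with $C(\varepsilon)=\tilde O(\mathrm{poly}(d,H))$, and the learner is low-regret in the first three rows.

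In the linear models, let $\mathcal F$ consist of the $[0,1]$-valued functions that are linear in the features on each layer. Then $\mathfrak s\le dH$ and $L=\tilde O(dH)$. In the third row, the eluder dimension bounds the star number. Thm. 4.4 now applies. ∎
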